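# Pathwise stability of the maximum likelihood estimator under small fractional noise: the critical exponent 2H/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the maximum likelihood estimator for a scalar stochastic differential equation with small additive fractional noise depends continuously on the observed path. For every Hurst index $H\neq\frac12$ we give a formula for the likelihood that contains no stochastic integral. It is locally Lipschitz in the $\alpha$-Hölder norm when $\alpha>2H/3$. For a non-affine drift, no version of the likelihood is continuous when $\alpha\le 2H/3$. The same exponent governs the estimator. Above it, asymptotic normality survives arbitrary recording errors of smaller order than the noise. At or below it, arbitrarily small errors can destroy consistency.

## 1 Introduction

Consider the scalar equation
$$X^\varepsilon_t=x_0+\int_0^t b(X^\varepsilon_s,\theta_0)\,ds+\varepsilon B^H_t,\qquad t\in[0,1],\tag{1}$$
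where $B^H$ is a fractional Brownian motion with $H\in(0,1)\setminus\{\frac12\}$ and $\varepsilon\in(0,1]$. The unknown $\theta_0$ lies in a bounded, open, convex set $\Theta\subset\mathbb R^d$. Other horizons reduce to $[0,1]$ by self-similarity. The likelihood of (1) is built from stochastic integrals, so the maximum likelihood estimator (MLE) is defined only up to null sets. Our question is in which norm the path has to be recorded accurately for this estimator to work.

Likelihood inference under fractional noise was developed by Norros, Valkeila and Virtamo [16] for constant drift, by Kleptsyna and Le Breton [10] for linear drift, and by Tudor and Viens [18] for nonlinear drift. Local asymptotic normality in long time is studied in [2, 11]. For (1), Nakajima and Shimizu [15] proved asymptotic normality and convergence of moments of the MLE as $\varepsilon\to0$. Nakajima [14] treated multiplicative noise, and Gloter and Yoshida [8] treated Volterra equations. To our knowledge, continuity in the data has not been studied for the fractional likelihood with nonlinear drift.

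For $H=\frac12$ the answer is classical. Itô's formula removes the stochastic integral, and the likelihood is continuous in the uniform norm. Robust representations of this kind go back to Clark [3]. Diehl, Friz and Mai [6] showed that for multidimensional diffusions continuity in the uniform norm fails, and that it is restored in a rough path topology. They also apply the Brownian estimator to fractional data, but do not consider the fractional likelihood.

For $H\ne\frac12$ the likelihood formally pairs $b(X,\theta)$ with a derivative of $X$ of order $2H$. A Young estimate would require Hölder regularity above $H$, which the paths lack. We show that the only obstruction is an integral of the error of the trapezoidal rule against a kernel of size $\cot(\pi H)|t-s|^{-1-2H}$. That error is cubic in the increment, which leads to the condition $3\alpha>2H$. No rough path lift is needed for any $H$. The condition is also necessary, so continuity in the uniform norm is peculiar to $H=\frac12$, even in dimension one.

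Several ingredients have precedents. For $H<\frac12$, our kernel $G$ is a multiple of the Green function of a stable process on an interval [1]. The third-order accuracy of the trapezoidal rule underlies the symmetric integrals of [9]. The correction $\frac12\int\partial_xb$ occurs in the Onsager–Machlup functional, computed for $H>\frac14$ in [12, 13]. Cubic increment estimates, and lacunary series showing their sharpness, are familiar from Onsager's exponent $\frac13$ for the Euler equations [4, 7].

Section 2 gives the notation, the assumptions and three theorems. Section 3 contains the proofs.

## 2 Main results

Let $C^\alpha$ be the Hölder space on $[0,1]$, with norm $\|\cdot\|_\alpha$ equal to the uniform norm plus the Hölder seminorm. Put
$$a=\tfrac12-H,\qquad a^-=\max(0,-a),\qquad \sigma_t=t(1-t),\qquad d_H^2=\frac{2H\,\Gamma(1+a)\Gamma(1-a)}{\Gamma(1+2a)}.$$
Note that $a^-<H/2$. Let $I^a_{0+}$ be the Riemann–Liouville integral of order $a$ if $a>0$, and the fractional derivative of order $-a$ if $a<0$. Define
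$$Qf(t)=d_H^{-1}t^{-a}I_{0+}^a[(\cdot)^af](t),\qquad \langle f,k\rangle=\int_0^1Qf(t)\,Qk(t)\,dt.$$
We use the standard Volterra representation [5, 17]. There are a Wiener process $W$ and a kernel $K_H$ such that
$$B^H_t=\int_0^tK_H(t,s)\,dW_s,\qquad \int_0^tK_H(t,s)Qf(s)\,ds=\int_0^tf_s\,ds\quad(f\in C^\gamma,\ \gamma>a^-).\tag{2}$$

Let $x$ solve $\dot x_t=b(x_t,\theta_0)$ from $x_0$, and set
$$\Gamma^{ij}_H(\theta_0)=\langle\partial_{\theta_i}b(x,\theta_0),\partial_{\theta_j}b(x,\theta_0)\rangle,\qquad \mathbb Y_H(\theta)=\|Q[b(x,\theta)-b(x,\theta_0)]\|_{L^2}^2.$$

**Assumption 1.** The function $b(\cdot,\theta_0)$ is globally Lipschitz.

**Assumption 2.** The derivatives $\partial_x^i\nabla_\theta^jb$ with $i\le3$ and $j\le2$ exist and are continuous on a neighbourhood of $\mathbb R\times\bar\Theta$.

**Assumption 3.** For some $\xi>0$, $\mathbb Y_H(\theta)\ge\xi|\theta-\theta_0|^2$ on $\bar\Theta$.

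Assumptions 2 and 3 imply $\Gamma_H(\theta_0)\ge\xi I$. As in [15, 18], the process $Z_t=W_t+\varepsilon^{-1}\int_0^tQ[b(X^\varepsilon,\theta_0)]\,ds$ is a functional of the data, and the log-likelihood of a candidate drift $g$ is
$$\mathbb L_\varepsilon[g]=\frac1\varepsilon\int_0^1Q[g(X^\varepsilon)]\,dZ-\frac1{2\varepsilon^2}\langle g(X^\varepsilon),g(X^\varepsilon)\rangle.$$

We now define its pathwise counterpart. For $0<s<t<1$ let
$$\rho(s,t)=\rho(t,s)=\frac{s(1-t)}{t(1-s)},\qquad \beta(\rho)=\frac{\rho^a}{a}+\int_0^\rho u^{a-1}\big((1-u)^{-2a}-1\big)\,du,$$
$$\kappa=\frac1{d_H^2\Gamma(a)^2},\qquad G(s,t)=G(t,s)=\frac{\kappa\,\beta(\rho(s,t))}{|t-s|^{2H}},\qquad w_t=\frac{\sigma_t^a}{d_H^2\Gamma(1+2a)}.$$
If $\phi$ is integrable, and Hölder continuous of order greater than $a^-$ at $0$ and $1$, we write
$$\mathrm{f.p.}\!\int_0^1\phi_s\,\sigma_s^{a-1}ds=\lim_{\delta\downarrow0}\Big\{\int_\delta^{1-\delta}\phi_s\,\sigma_s^{a-1}ds+\frac{\delta^a}{a}(\phi_0+\phi_1)\Big\}.$$
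For $H<\frac12$ this is the ordinary integral. Observe that $w'_s$ is a multiple of $(1-2s)\sigma_s^{a-1}$.

For a function $g$ with primitive $F$, put
$$D_g(p,q)=F(p)-F(q)-g(q)(p-q),\qquad \tau_g(p,q)=\frac{g(p)+g(q)}2(q-p)-\int_p^qg.$$
For a path $y$, define
$$\begin{aligned}S_g(y)={}&-\mathrm{f.p.}\!\int_0^1F(y_s)\,w'_s\,ds+\kappa\int_0^1\sigma_t^a\Big(\mathrm{f.p.}\!\int_0^1\frac{D_g(y_s,y_t)}{t-s}\,\sigma_s^{a-1}ds\Big)dt\\&+4H\iint_{s<t}G(s,t)\frac{\tau_g(y_s,y_t)}{t-s}\,ds\,dt\end{aligned}\tag{3}$$
and, for $\varepsilon\in[0,1]$,
$$\ell_\varepsilon(g;y)=S_g(y)-\frac12\langle g(y),g(y)\rangle-\frac{\varepsilon^2}2\int_0^1g'(y_t)\,dt.$$

**Theorem 1.** *Let Assumption 1 hold, $g\in C^3(\mathbb R)$ and $2H/3<\alpha\le1$. Then $S_g$ is well defined on $C^\alpha$. For $\|y\|_\alpha,\|z\|_\alpha\le R$,*
$$|S_g(y)|\le C\|g\|_{C^3[-R,R]},\qquad |S_g(y)-S_g(z)|\le C\|g\|_{C^3[-R,R]}\|y-z\|_\alpha,\tag{4}$$
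*where $C=C(H,\alpha,R)$. Moreover, almost surely,*
$$\varepsilon\int_0^1Q[g(X^\varepsilon)]\,dZ=S_g(X^\varepsilon)-\frac{\varepsilon^2}2\int_0^1g'(X^\varepsilon_t)\,dt.\tag{5}$$
*Hence $\mathbb L_\varepsilon[g]=\varepsilon^{-2}\ell_\varepsilon(g;X^\varepsilon)$, and $\ell_\varepsilon(g;\cdot)$ is Lipschitz on bounded subsets of $C^\alpha$.*

The exponent cannot be lowered, even to $2H/3$ itself.

**Theorem 2.** *In the setting of Theorem 1, let $y\in C^\alpha$ satisfy $y_0=x_0$ and $g''(y_t)\ne0$ for some $t$. Then, for all $r,M>0$ and both signs,*
$$P\big(\|X^\varepsilon-y\|_{2H/3}<r,\ \pm\mathbb L_\varepsilon[g]>M\big)>0.$$
*In particular, if $g$ is not affine, then no version of $\mathbb L_\varepsilon[g]$ is continuous in the uniform norm, or in $\|\cdot\|_\gamma$ for any $\gamma\le2H/3$.*

Write $\ell_\varepsilon(\theta;y)=\ell_\varepsilon(b(\cdot,\theta);y)$, and let $\hat\theta_\varepsilon(y)$ be a measurable choice of maximizer over $\bar\Theta$. By Theorem 1, $\hat\theta_\varepsilon(X^\varepsilon)$ is the MLE of [15].

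**Theorem 3.** *Let Assumptions 1–3 hold.*

*(i) Let $2H/3<\alpha<H$. There are $C,r>0$ such that*
$$|\hat\theta_\varepsilon(y)-\theta_0|\le C(\|y-x\|_\alpha+\varepsilon^2)\qquad\text{for all }y\in C^\alpha,\tag{6}$$
*and, for $\varepsilon\le r$, the map $\hat\theta_\varepsilon$ is $C$-Lipschitz on $\{\|y-x\|_\alpha\le r\}$. Let $\eta^\varepsilon$ be random paths, depending on $X^\varepsilon$ in any way, with $\|\eta^\varepsilon\|_\alpha=o_P(\varepsilon)$. Then, as $\varepsilon\to0$,*
$$\varepsilon^{-1}\big(\hat\theta_\varepsilon(X^\varepsilon+\eta^\varepsilon)-\theta_0\big)\xrightarrow{d}N(0,\Gamma_H(\theta_0)^{-1}).$$

*(ii) Suppose that $\nabla_\theta\partial_x^2b(x_t,\theta_0)\ne0$ for some $t$. There is $\delta>0$ with the following property. For any numbers $r_\varepsilon>0$, however small, there are deterministic $\eta^\varepsilon\in C_c^\infty(0,1)$ such that $\|\eta^\varepsilon\|_{2H/3}\le r_\varepsilon$ and*
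$$\liminf_{\varepsilon\to0}|\hat\theta_\varepsilon(X^\varepsilon+\eta^\varepsilon)-\theta_0|\ge\delta\qquad\text{a.s.}$$

**Remark 2.1.** The errors in (ii) are Cameron–Martin shifts, so $X^\varepsilon+\eta^\varepsilon$ and $X^\varepsilon$ have equivalent laws. The inconsistency therefore cannot be cured by changing the MLE on a null set. Some nonlinearity is needed: if $\partial_x^2b$ does not depend on $\theta$, then neither does the last term of (3).

**Remark 2.2.** By Gronwall's lemma, (6) gives $\varepsilon^{-1}|\hat\theta_\varepsilon(X^\varepsilon)-\theta_0|\le C(1+\|B^H\|_\alpha)$. Thus the normalized MLE has Gaussian tail bounds uniformly in $\varepsilon$, whereas [15] gives polynomial bounds. We assume more derivatives in $x$ than [15] does, and fewer in $\theta$.

## 3 Proofs

We write $\lesssim$ for an inequality up to a constant. For both signs of $a$,
$$Qf(t)=f_t\,Q1(t)+\frac{t^{-a}}{d_H\Gamma(a)}\int_0^t(t-s)^{a-1}s^a(f_s-f_t)\,ds.$$
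With $v_t=Ht^{2H-1}$ and $j=0,1,\dots$, we also have
$$Q[t^j]=\frac{\Gamma(j+1+a)}{d_H\Gamma(j+1+2a)}\,t^{j+a},\qquad Qv=\frac{H\Gamma(1-a)}{d_H}\,t^{-a}.\tag{7}$$
Hence $|Qf(t)|\lesssim t^a\|f\|_\gamma$ for $\gamma>a^-$, and $\langle\cdot,\cdot\rangle$ is bounded on $C^\gamma$.

Since $\beta'(\rho)=\rho^{a-1}(1-\rho)^{-2a}$, and $1-\rho=\frac{t-s}{t(1-s)}$ for $s<t$, differentiation gives
$$\partial_s\beta(\rho(s,t))=\frac{\operatorname{sgn}(t-s)}{|t-s|^{2a}}\,\sigma_s^{a-1}\sigma_t^a,\qquad \partial_sG(s,t)=\frac{2HG(s,t)+\kappa\,\sigma_s^{a-1}\sigma_t^a}{t-s}.\tag{8}$$
For fixed $t$ and $\delta\downarrow0$,
$$\beta(\rho(\delta,t))=\frac{\delta^a\sigma_t^a}{a\,t^{2a}}+O(\delta^{1+a}),\qquad \beta(\rho(1-\delta,t))=\frac{\delta^a\sigma_t^a}{a(1-t)^{2a}}+O(\delta^{1+a}).\tag{9}$$

The first lemma collects the properties of the kernel. Part (c) will produce the Itô correction.

**Lemma 1.** *(a) If $\gamma>2H-1$, then $\iint|G(s,t)|\,|t-s|^\gamma\,ds\,dt<\infty$.*

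*(b) Let $f\in C^\gamma$ with $\gamma>a^-$, and let $k\in C^\gamma$ or $k=v$. Then*
$$\langle f,k\rangle=\int_0^1wfk\,dt-\frac12\iint G(s,t)(f_t-f_s)(k_t-k_s)\,ds\,dt.$$

*(c) For the same $f$,*
$$\langle f,v\rangle+H\kappa\iint_{s<t}\beta(\rho(s,t))\frac{f_t-f_s}{t-s}\,ds\,dt=\frac12\int_0^1f_t\,dt.$$

*Proof.* We have $|G|\lesssim|t-s|^{2a-1}\rho^a$, which proves (a) for $a>0$. For $a<0$ and $s<t$, use $2\rho^a\le(s/t)^{2a}+((1-t)/(1-s))^{2a}$. The first summand contributes $\mathrm B(1+2a,2a+\gamma)\int_0^1t^{2a+\gamma}dt<\infty$, and the second is its mirror image.

*Part (b) for $a>0$.* By Fubini's theorem, $\langle\cdot,\cdot\rangle$ has the symmetric kernel
$$\kappa(st)^a\int_t^1r^{-2a}(r-s)^{a-1}(r-t)^{a-1}dr,\qquad s<t.$$
The substitution $u=\frac{s(r-t)}{t(r-s)}$ shows that this equals $G(s,t)$. In particular,
$$\int_0^1G(s,t)k_s\,ds=\frac{t^a}{d_H\Gamma(a)}\int_t^1(r-t)^{a-1}r^{-a}Qk(r)\,dr.\tag{10}$$
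For $k=1$ the right side is $w_t$, and (b) follows by expanding the product.

*Part (c) for $a>0$.* Take $k=v$ in (10) and substitute $r=t/u$. This gives $\langle f,v\rangle=\int_0^1 f_tU(t)\,dt$, where
$$U(t)=c_0\int_t^1\sigma_u^{a-1}du,\qquad c_0=H\kappa\,\Gamma(a)\Gamma(1-a)=\frac1{\mathrm B(a,a)}.$$

Restrict the double integral in (c) to $\rho<1-\delta$. In the term containing $f_t$, replace the variable $s$ by $\rho$, using
$$t-s=\frac{\sigma_t(1-\rho)}{1-t+\rho t},\qquad \frac{ds}{t-s}=\Big(\frac1{1-\rho}+\frac t{1-t+\rho t}\Big)d\rho.$$
Treat the term containing $f_s$ by the reflection $(s,t)\mapsto(1-t,1-s)$, which preserves $\rho$. The contributions of $1/(1-\rho)$ cancel. Letting $\delta\downarrow0$, we find that the double integral equals $\int_0^1f_t\,(J(t)-J(1-t))\,dt$, where
$$J(t)=\int_0^1\frac{t\beta(\rho)\,d\rho}{1-t+\rho t}=-\int_0^1\beta'(\rho)\log(1-t+\rho t)\,d\rho.$$
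The limit is justified by $0\le J(t)\le-\beta(1)\log(1-t)$.

Differentiate $J$ and return to the variable $s$. By (8),
$$\frac d{dt}\big(J(t)-J(1-t)\big)=\sigma_t^{a-1}V(t),\qquad V(t)=\int_0^1|t-s|^{1-2a}\sigma_s^{a-1}ds.$$
Again by (8), $V'(t)=2H\sigma_t^{-a}\int_0^1\partial_s\beta(\rho(s,t))\,ds=0$. So $V=V(0)=\Gamma(a)\Gamma(1-a)$. It follows that $U(t)+H\kappa(J(t)-J(1-t))$ is constant. Its value at $t=\frac12$ is $\frac12$, which proves (c).

*Parts (b) and (c) for $a<0$.* Let $f,k$ be polynomials. Multiply both identities by $d_H^2$ and regard $H=\frac12-a$ as a function of $a$. Every term is then analytic in the strip $|\operatorname{Re}a|<\frac12$. For the brackets this follows from (7), and for the single integrals it is clear. In the double integrals, $\Gamma(a)^{-2}\beta(\rho)$ is analytic, and on $\{s<t\}$ the integrands are $O(\rho^{-1/2})=O((s(1-t))^{-1/2})$, locally uniformly in $a$.

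The identities therefore extend to $a\in(-\frac12,0)$. By (a), all their terms are continuous on $C^{\gamma'}$ for $a^-<\gamma'<\gamma$. Every element of $C^\gamma$ is a $C^{\gamma'}$-limit of polynomials, so the identities hold on $C^\gamma$. The case $k=v$ is included, since $v\in C^{-2a}$. ∎

For a continuous function $\Psi$ on $[0,1]^2$ vanishing on the diagonal, let $[\Psi]$ be the least $M$ such that
$$|\Psi(s,t)-\Psi(s',t)|\le M|s-s'|^{H/2}\big(|t-s|\vee|t-s'|\big)^{H/2}.$$
In particular $|\Psi(s,t)|\le[\Psi]\,|t-s|^H$. Define $\Lambda=\Lambda_1+\Lambda_2$ by
$$\Lambda_1(\Psi)=\kappa\int_0^1\sigma_t^a\Big(\mathrm{f.p.}\!\int_0^1\frac{\Psi(s,t)}{t-s}\sigma_s^{a-1}ds\Big)dt,\qquad \Lambda_2(\Psi)=2H\iint_{s<t}G(s,t)\frac{\Psi(s,t)-\Psi(t,s)}{t-s}\,ds\,dt.$$
Since $D_g(p,q)-D_g(q,p)=2\tau_g(p,q)$, the last two terms of (3) are $\Lambda_1$ and $\Lambda_2$ applied to $D_g(y_s,y_t)$.

**Lemma 2.** *Let $\gamma=1\wedge2H$ and $f\in C^\gamma$.*

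*(a) $|\Lambda_1(\Psi)|\lesssim[\Psi]$.*

*(b) If $k$ is Lipschitz or $k=v$, and $\Psi(s,t)=\int_t^s(f_r-f_t)k_r\,dr$, then $\Lambda(\Psi)=\langle f,k\rangle-\int_0^1 wfk\,dt$.*

*(c) If $\Psi(s,t)=\frac12f_t|t-s|^{2H}$, then $\Lambda(\Psi)=\frac12\int_0^1f_t\,dt-\langle f,v\rangle$.*

*Proof.* (a) Let $[\Psi]=1$. By symmetry it suffices to consider $t\le\frac12$. We split the inner integral at $t/2$ and $3/4$. On $[0,t/2]$, the function $\phi_s=(1-s)^{a-1}\Psi(s,t)/(t-s)$ satisfies $|\phi_0|\le t^{H-1}$ and $|\phi_s-\phi_0|\lesssim s^{H/2}t^{H/2-1}$. As $a+H/2>0$ and $a+H=\frac12$, this interval contributes
$$\frac{(t/2)^a}{a}\phi_0+\int_0^{t/2}s^{a-1}(\phi_s-\phi_0)\,ds=O(t^{-1/2}).$$
In the same way, $[\frac34,1]$ contributes $O(1)$. The middle interval contributes at most a constant times $\int_{t/2}^\infty s^{a-1}|t-s|^{H-1}ds=O(t^{-1/2})$. Finally, $\sigma_t^{a-1/2}=\sigma_t^{-H}$ is integrable.

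(b) Since $\int_s^{s'}|k|\lesssim|s'-s|^\gamma$, we have $[\Psi]<\infty$ and $|\Psi|\lesssim|t-s|^{2\gamma}$. As $2\gamma>2H$, Lemma 1(a) shows that $\Lambda_2(\Psi)=2H\iint G\Psi/(t-s)$, with absolute convergence. By (8), $\Lambda(\Psi)$ is the integral over $t$ of
$$\lim_{\delta\downarrow0}\Big\{\int_\delta^{1-\delta}\partial_sG(s,t)\,\Psi(s,t)\,ds+\kappa\sigma_t^a\frac{\delta^a}a\Big(\frac{\Psi(0,t)}t-\frac{\Psi(1,t)}{1-t}\Big)\Big\}.$$
Integrate by parts on each side of $s=t$. The boundary terms at $t$ vanish because $2\gamma>2H$. By (9), those at $\delta$ and $1-\delta$ cancel the added term up to $o(1)$. Hence
$$\Lambda(\Psi)=-\iint G(s,t)(f_s-f_t)k_s\,ds\,dt.$$
This integral converges absolutely, by Lemma 1(a) if $a<0$ and because $\int w|k|<\infty$ if $a>0$. Symmetrize it and apply Lemma 1(b).

(c) Here too $[\Psi]<\infty$. By (8) and (9),
$$\Lambda_1(\Psi)=\frac\kappa2\int_0^1f_t\Big(\mathrm{f.p.}\!\int_0^1\partial_s\beta(\rho(s,t))\,ds\Big)dt=0.$$
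The term $\Lambda_2(\Psi)$ is the second term on the left side of Lemma 1(c). ∎

*Proof of Theorem 1.* **Step 1: continuity.** The first term of (3) is a bounded linear functional of $F(y)\in C^{H/2}$, and it vanishes on constants. For the second term, put $p_u=y_{s'}+u(y_s-y_{s'})$. Then
$$D_g(y_s,y_t)-D_g(y_{s'},y_t)=(y_s-y_{s'})\int_0^1\!\!\int_0^1(p_u-y_t)\,g'\big(y_t+r(p_u-y_t)\big)\,dr\,du.$$
So $y\mapsto D_g(y_\cdot,y_\cdot)$ is bounded and Lipschitz for $[\,\cdot\,]$ on bounded subsets of $C^{H/2}$. By Lemma 2(a) and the boundedness of $\langle\cdot,\cdot\rangle$, every term of $\ell_\varepsilon(g;\cdot)$ other than the last term of (3) is bounded and Lipschitz on such subsets.

For that last term, the error formula for the trapezoidal rule gives
$$\tau_g(p,q)=(q-p)^3c_g(p,q),\qquad c_g(p,q)=\frac12\int_0^1u(1-u)\,g''(p+u(q-p))\,du.\tag{11}$$
On bounded subsets of $C^\alpha$ we thus have
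$$|\tau_g(y_s,y_t)|\lesssim|t-s|^{3\alpha},\qquad |\tau_g(y_s,y_t)-\tau_g(z_s,z_t)|\lesssim\|y-z\|_\alpha|t-s|^{3\alpha}.$$
Lemma 1(a) applies because $3\alpha-1>2H-1$. All the constants for $S_g$ are linear in $\|g\|_{C^3[-R,R]}$, so (4) follows.

**Step 2: smooth paths.** If $\phi\in C^{1\wedge2H}$ is absolutely continuous, integration by parts gives $-\mathrm{f.p.}\!\int\phi\,w'=\int w\dot\phi$. Lemma 2(b) with $f=g(y)$ and $k=\dot y$ then yields
$$S_g(y)=\langle g(y),\dot y\rangle\qquad\text{for }y\in C^2[0,1].\tag{12}$$

**Step 3: fractional Brownian paths.** We claim that almost surely
$$\int_0^1Q[g(B^H)]\,dW=S_g(B^H)-\frac12\int_0^1g'(B^H_t)\,dt.\tag{13}$$
On $\{\|B^H\|_\infty<R\}$ both sides depend only on the restriction of $g$ to $[-R,R]$. We may therefore assume that $g$ has compact support. By Step 1, $|S_g(y)|\lesssim1+\|y\|_\alpha^3$, where we take $\alpha<H$. So both sides of (13) belong to $L^2(\sigma(W))$.

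For a polynomial $h$ with $h_0=0$, let
$$\mathcal E_h=\exp\Big(\int_0^1Q\dot h\,dW-\frac12\langle\dot h,\dot h\rangle\Big).$$
By (7), the functions $Q\dot h$ form a dense subspace of $L^2(0,1)$. Hence the variables $\mathcal E_h$ are total in $L^2(\sigma(W))$, and it suffices to test (13) against them. Put
$$Y=B^H+h,\qquad m_t=Eg(Y_t),\qquad n_t=Eg'(Y_t).$$
By (2) and the Cameron–Martin theorem, the tested identity reads
$$\langle m,\dot h\rangle=ES_g(Y)-\frac12\int_0^1n_t\,dt.\tag{14}$$

The heat equation gives $\frac d{dt}E\varphi(Y_t)=\dot h_tE\varphi'(Y_t)+v_tE\varphi''(Y_t)$ for $\varphi=F,g,g'$. Thus $m,n\in C^{1\wedge2H}$ and $\frac d{dt}EF(Y_t)=m_t\dot h_t+n_tv_t$. Gaussian integration by parts gives
$$E[g(Y_t)(Y_s-Y_t)]=m_t(h_s-h_t)+\tfrac12n_t\big(s^{2H}-t^{2H}-|t-s|^{2H}\big).$$
Consequently,
$$ED_g(Y_s,Y_t)=\int_t^s(m_r-m_t)\dot h_r\,dr+\int_t^s(n_r-n_t)v_r\,dr+\tfrac12n_t|t-s|^{2H}.$$

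We may take expectations inside (3). Indeed, once the finite parts are written as in the proof of Lemma 2(a), all integrals converge absolutely, with bound $C(1+\|Y\|_\alpha^3)$. The first term of (3) has expectation $\int w(m\dot h+nv)\,dt$. Applying Lemma 2(b) twice and Lemma 2(c) once, we obtain
$$ES_g(Y)=\langle m,\dot h\rangle+\langle n,v\rangle+\Big(\frac12\int_0^1n_t\,dt-\langle n,v\rangle\Big).$$
This is (14).

**Step 4: change of measure.** Assumption 1 and Gronwall's lemma give
$$\|X^\varepsilon-x\|_\gamma\lesssim\varepsilon\|B^H\|_\gamma,\qquad 0<\gamma<H.\tag{15}$$
Hence $|Q[b(X^\varepsilon,\theta_0)](t)|\lesssim t^a(1+\|B^H\|_{H/2})$. By Fernique's theorem, Novikov's condition holds on each interval of a sufficiently fine partition. So $Z$ is a Wiener process under an equivalent probability measure. By (2), the associated fractional Brownian motion is $\tilde B=(X^\varepsilon-x_0)/\varepsilon$.

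Apply (13) to $(Z,\tilde B)$ and $\tilde g(p)=g(x_0+\varepsilon p)$. Since $S_{\tilde g}(\tilde B)=\varepsilon^{-1}S_g(X^\varepsilon)$, we obtain (5). ∎

For the negative results we need small perturbations that the cubic term detects. Put $\alpha_*=2H/3$ and
$$\zeta_N(t)=N^{-1/3}\sum_{j=N}^{2N}2^{-j\alpha_*}\sin(2^jt).$$

**Lemma 3.** *Let $\chi\in C_c^\infty(0,1)$ and $\eta_N=\chi\zeta_N$. Then $\|\eta_N\|_{\alpha_*}\lesssim N^{-1/3}$. There is a constant $c_H\ne0$, depending only on $H$, such that for all $\alpha\in(\alpha_*,1]$ and $R>0$,*
$$\ell_\varepsilon(g;y+\eta_N)-\ell_\varepsilon(g;y)\longrightarrow c_H\int_0^1\chi_t^3\,g''(y_t)\,dt\qquad(N\to\infty),$$
*uniformly over $\varepsilon\in[0,1]$, $\|y\|_\alpha\le R$ and $\|g\|_{C^3[-R-1,R+1]}\le R$.*

*Proof.* Write $\Delta f=f_{s+r}-f_s$. Summing $2^{-j\alpha_*}\min(2,2^jr)$ over $j$ gives
$$|\Delta\zeta_N|\lesssim N^{-1/3}\omega_N(r),\qquad \omega_N(r)=\min\big(2^{-N\alpha_*},\ r^{\alpha_*},\ 2^{2N(1-\alpha_*)}r\big).$$
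Also $\|\zeta_N\|_\infty\lesssim2^{-N\alpha_*}$, so the norm bound follows. Split $(0,1]$ at $2^{-2N}$ and $2^{-N}$. This shows that the measures
$$\nu_N(dr)=N^{-1}\omega_N(r)^3r^{-1-2H}dr$$
have bounded mass, and that $\nu_N([\delta,1])\to0$ for each $\delta>0$.

Since $\|\eta_N\|_{H/2}\to0$, Step 1 above shows that only the last term of (3) matters. By (11), at $z=y+\eta_N$ this term is
$$\mathcal C(z)=\int_0^1\frac{dr}{r^{1+2H}}\int_0^{1-r}4H\kappa\,\beta(\rho(s,s+r))\,c_g(z_s,z_{s+r})\,(\Delta z)^3\,ds.$$
Write $\Delta z=\chi_s\Delta\zeta_N+e$, where $e=\Delta y+\zeta_N(s+r)\Delta\chi=O(r^\alpha)$, and expand the cube. By Lemma 1(a), the term $e^3$ contributes $\mathcal C(y)+O(\|\zeta_N\|_\infty)$. The mixed terms are $O(N^{-1/3}r^{2\alpha_*+\alpha})$. Since $2\alpha_*+\alpha>2H$, they contribute $O(N^{-1/3})$.

It remains to treat $\chi_s^3(\Delta\zeta_N)^3$. Let $2r_0$ be the distance from $\operatorname{supp}\chi$ to $\{0,1\}$. The region $r>r_0$ contributes $O(\|\zeta_N\|_\infty^3)$. As $r\to0$, $\rho(s,s+r)\to1$ uniformly on $\operatorname{supp}\chi$. Moreover $c_g(p,p)=g''(p)/12$. From $\beta(1)=\Gamma(a)\Gamma(1-2a)/\Gamma(1-a)$ and the reflection formula,
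$$4H\kappa\,\beta(1)=\frac2\pi\cot(\pi H).$$
By the two properties of $\nu_N$, we may therefore replace the coefficient of $(\Delta\zeta_N)^3$ by
$$\phi_s=\frac{\cot(\pi H)}{6\pi}\,\chi_s^3\,g''(y_s),$$
with a total error $o(1)$.

The function $\phi$, extended by zero, is $\alpha$-Hölder, and $s\mapsto(\Delta\zeta_N)^3$ has period $2\pi2^{-N}$. Replacing the latter function by its mean costs $O(2^{-N\alpha})\,\nu_N((0,1])$. To compute the mean, write
$$\Delta\zeta_N=2N^{-1/3}\sum_{j=N}^{2N}2^{-j\alpha_*}\sin(2^{j-1}r)\cos\big(2^j(s+r/2)\big).$$
A product of three of these cosines has nonzero mean only when the indices are $j,j,j+1$ in one of three orders. The mean is then $\frac14$. So the mean of $(\Delta\zeta_N)^3$ is
$$\frac{6\cdot2^{-\alpha_*}}N\sum_{j=N}^{2N-1}2^{-2Hj}\sin^2(2^{j-1}r)\sin(2^jr).$$

Integrate against $r^{-1-2H}$ over $(0,r_0)$, and substitute $u=2^jr$ in the $j$th summand. The result tends to $6\cdot2^{-\alpha_*}I_H$, where
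$$I_H=\int_0^\infty\frac{\sin^2(u/2)\sin u}{u^{1+2H}}\,du=(1+2H)\int_0^\infty\frac{\sin^4(u/2)}{u^{2+2H}}\,du>0.$$
All errors were uniform over the stated sets. The lemma follows with $c_H=2^{-\alpha_*}\pi^{-1}I_H\cot(\pi H)$, which is nonzero because $H\ne\frac12$. ∎

*Proof of Theorem 2.* By the choice of $\chi$, the limit in Lemma 3 can be made any real number. Hence, for either sign, there is $z=y+\eta_N$ with $\|z-y\|_{\alpha_*}<r$ and $\pm\ell_\varepsilon(g;z)>\varepsilon^2M$. Fix $\alpha_*<\alpha'<\alpha\wedge H$. By Theorem 1, both inequalities persist on a $C^{\alpha'}$-neighbourhood of $z$.

This neighbourhood contains a ball centred at a polynomial $h$ with $h_0=x_0$. Centred $C^{\alpha'}$-balls have positive probability for $B^H$, whose law is a centred Gaussian measure on a separable subspace of $C^{\alpha'}$. By the Cameron–Martin theorem, the ball around $h$ has positive probability for $x_0+\varepsilon B^H$. By Step 4, the same holds for $X^\varepsilon$.

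If $g$ is not affine, some smooth $y$ satisfies the hypothesis. A continuous version of the likelihood would be bounded near $y$, which is impossible. ∎

*Proof of Theorem 3.* Fix $\alpha\in(\alpha_*,H)$. The map $\theta\mapsto b(\cdot,\theta)$ is twice continuously differentiable into $C^3[-R,R]$ for every $R$, and $S_g$ is linear in $g$. By (4), for $j\le2$ and $y,z$ in the unit $C^\alpha$-ball around $x$,
$$\sup_{\theta\in\bar\Theta}\big|\nabla_\theta^j\ell_\varepsilon(\theta;y)-\nabla_\theta^j\ell_{\varepsilon'}(\theta;z)\big|\lesssim\|y-z\|_\alpha+|\varepsilon^2-\varepsilon'^2|.\tag{16}$$
Since $\dot x=b(x,\theta_0)$, (12) gives
$$\ell_0(\theta;x)=\ell_0(\theta_0;x)-\tfrac12\mathbb Y_H(\theta).\tag{17}$$
This function has gradient $0$ and Hessian $-\Gamma_H(\theta_0)$ at $\theta_0$.

(i) Let $\|y-x\|_\alpha\le1$, $\hat\theta=\hat\theta_\varepsilon(y)$ and $A=\ell_\varepsilon(\cdot;y)-\ell_0(\cdot;x)$. By maximality, (16), (17) and the convexity of $\Theta$,
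$$\tfrac\xi2|\hat\theta-\theta_0|^2\le\tfrac12\mathbb Y_H(\hat\theta)\le A(\hat\theta)-A(\theta_0)\lesssim(\|y-x\|_\alpha+\varepsilon^2)\,|\hat\theta-\theta_0|.$$
This proves (6) for such $y$. For $\|y-x\|_\alpha>1$, (6) holds because $\Theta$ is bounded.

By (6) and (16), we can choose an open ball $\Theta_0\subset\Theta$ around $\theta_0$ and $r>0$ as follows. Whenever $\varepsilon\le r$ and $\|y-x\|_\alpha\le r$, all maximizers lie in $\Theta_0$, and $\nabla_\theta^2\ell_\varepsilon(\cdot;y)\le-\frac\xi2I$ on $\Theta_0$. For two such paths $y,z$, the gradients vanish at the respective maximizers, so
$$\tfrac\xi2|\hat\theta_\varepsilon(y)-\hat\theta_\varepsilon(z)|\le\big|\nabla_\theta\ell_\varepsilon(\hat\theta_\varepsilon(z);y)-\nabla_\theta\ell_\varepsilon(\hat\theta_\varepsilon(z);z)\big|\lesssim\|y-z\|_\alpha.$$
This is the Lipschitz property. Together with (15), it gives $\hat\theta_\varepsilon(X^\varepsilon+\eta^\varepsilon)-\hat\theta_\varepsilon(X^\varepsilon)=o_P(\varepsilon)$.

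Next apply (5) to the components of $\nabla_\theta b(\cdot,\theta_0)$. By (15), in probability,
$$\varepsilon^{-1}\nabla_\theta\ell_\varepsilon(\theta_0;X^\varepsilon)=\int_0^1Q[\nabla_\theta b(X^\varepsilon,\theta_0)]\,dW\longrightarrow\int_0^1Q[\nabla_\theta b(x,\theta_0)]\,dW\sim N(0,\Gamma_H(\theta_0)).$$
By (6), (15) and (16), the Hessian tends to $-\Gamma_H(\theta_0)$ uniformly on the segment from $\theta_0$ to $\hat\theta_\varepsilon(X^\varepsilon)$. Taylor's formula for the gradient now gives the asymptotic normality.

(ii) Choose $\chi$ with $\int_0^1\chi_t^3\,\nabla_\theta\partial_x^2b(x_t,\theta_0)\,dt\ne0$, and put
$$\ell_*(\theta)=\ell_0(\theta;x)+c_H\int_0^1\chi_t^3\,\partial_x^2b(x_t,\theta)\,dt.$$
Then $\nabla_\theta\ell_*(\theta_0)\ne0$. So the compact set of maximizers of $\ell_*$ over $\bar\Theta$ lies at a distance $\delta>0$ from $\theta_0$.

Given $r_\varepsilon$, choose $N_\varepsilon\to\infty$ so fast that $\eta^\varepsilon=\chi\zeta_{N_\varepsilon}$ satisfies $\|\eta^\varepsilon\|_{\alpha_*}\le r_\varepsilon$. By (15), (16) and the uniformity in Lemma 3,
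$$\sup_{\theta\in\bar\Theta}\big|\ell_\varepsilon(\theta;X^\varepsilon+\eta^\varepsilon)-\ell_*(\theta)\big|\longrightarrow0\qquad\text{a.s.}$$
Every limit point of $\hat\theta_\varepsilon(X^\varepsilon+\eta^\varepsilon)$ therefore maximizes $\ell_*$, and (ii) follows. ∎

**Remark 3.1.** In the situation of Theorem 3(ii), suppose that $d=1$ and $b(\cdot,\theta)=\theta g$. Then $\ell_*$ is a concave parabola with vertex $\theta_0+\Gamma_H(\theta_0)^{-1}c_H\int_0^1\chi_t^3g''(x_t)\,dt$. By scaling $\chi$, errors that are arbitrarily small in $C^{2H/3}$ can make the MLE converge to any prescribed point of $\bar\Theta$. An example is $g=\sin$ with $x_0\notin\pi\mathbb Z$.
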